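\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dc}[1]{\|#1\|_{\mathrm{dc}}}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Rate of Approachability in Stochastic Games\\ with Vector Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell proved that in a repeated game with vector costs, a convex set can be approached at
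rate $n^{-1/2}$ as soon as every half-space containing it can be approached. We find the
counterpart of this rate for arbitrary finite stochastic games, with simultaneous moves and no
recurrence assumption. If the half-spaces containing a convex set can be approached from all
states at rate $n^{-\alpha}$, against an adversary who also chooses when to stop, then the set
can be approached at rate $n^{-\alpha/(1+\alpha)}$, up to logarithmic factors. For every
rational $\alpha\in(0,1]$ we show that this exponent cannot be improved. The usual method, which
freezes the policy over long windows, gives only $n^{-\alpha/(1+2\alpha)}$. Our strategy revises
its steering direction at every stage. It attains Blackwell's exponent $1/2$ whenever the scalar
games have bounded bias, even if the transition kernel is unknown. For Stackelberg and perfect
information games we remove the logarithmic factors.
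\end{abstract}

\section{Introduction}

A controller with several long-run objectives must usually alternate between modes of operation.
A server divides its time among queues, and a plant among products. When the system has a state,
a change of mode takes time, and an adversary may be able both to provoke such changes and to
obstruct them. Frequent changes are then wasteful, while rare ones let the objectives drift out
of balance. We ask how quickly the average vector cost can be brought to a target set under
these conditions.

Without a state, the answer is due to Blackwell \cite{Bl}. The agent takes the direction from
the target to the current average and plays optimally in the scalar game for that direction.
The distance after $n$ stages is $O(n^{-1/2})$, which is optimal in general. Finer questions
about rates in repeated games are treated in \cite{MP,Dann}.

For stochastic games, Shimkin and Shwartz \cite{SS} assume a recurrent state and treat the
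excursions from it as stages. Milman \cite{Mi} dispenses with that state by fixing the direction
over windows of growing length. This has a price. If the scalar games of length $m$ have error
$m^{-\alpha}$, then windows of length $m$ give a distance of order $m^{-\alpha}+\sqrt{m/n}$,
which is at best $n^{-\alpha/(1+2\alpha)}$. Even $\alpha=1$ gives only $n^{-1/3}$. Choosing the
windows adaptively does not rescue an analysis that pays a constant for each change of
direction, because a learner who changes direction $k$ times can be forced to have regret of
order $n/\sqrt{k}$ \cite{CYLK}. To our knowledge no better general bound was available, and it
was not known whether the passage from half-spaces to convex sets must slow convergence below
Blackwell's rate at all. (Approachability of the \emph{expected} average from a given initial
state \cite{FLP} is a different problem.)

The same obstacle appears in reinforcement learning. The algorithm of \cite{MS} relies on a
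recurrent state, and that of \cite{YTZS} on episodes that reset the state. Cheung \cite{Ch}
delays the changes of direction and obtains the exponent $1/2$ for smooth objectives in
communicating Markov decision processes (MDPs). That exponent is also known for weakly
communicating constrained MDPs \cite{CJL,YBL}. These last three works have no adversary.

Our starting point is the idea of Kalathil, Borkar and Jain \cite{KBJ} that the agent need not
wait. For irreducible Stackelberg games, they recompute the direction at every stage and act
greedily for the dynamic programming equation in that direction. Without irreducibility this
rule fails, because the bias function can jump as the direction varies. Take two states with
costs $(0,1)$ and $(0,-1)$, a cost $(1,0)$ for moving between them, and the target $\{0\}$. The
rule moves whenever the second coordinate of the average changes sign, and so it moves a
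positive fraction of the time.

We keep the update at every stage and change both of its ingredients. The bias function is
replaced by the least solution of the dynamic programming \emph{inequality} that lies above the
previous one. The direction is chosen by a no-regret rule that earns a small profit whenever it
crosses a hypersurface across which the bias changes, and these profits pay for the changes.
Semialgebraic geometry shows that a polylogarithmic total weight of hypersurfaces is enough. Our
contributions are: (i) a strategy with rate $n^{-\alpha/(1+\alpha)}$, up to logarithms, in every
finite stochastic game, (ii) games in which no strategy has a better exponent, and (iii) a
learning algorithm with exponent $1/2$ under bounded bias.

Section \ref{sec:prelim} sets up the problem, and Section \ref{sec:main} proves the upper and
lower bounds. Section \ref{sec:ext} treats unknown horizons and Stackelberg games, and Section
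\ref{sec:learn} treats unknown kernels. Section \ref{sec:concl} lists what remains open. Two
geometric propositions are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The game has a finite state space $\cS$ and finite action spaces $\cA^1,\cA^2$. At stage
$t=1,2,\dots$ the two agents know the past and the state $s_t$, and simultaneously choose actions
$a_t\in\cA^1$ and $b_t\in\cA^2$, possibly at random. Agent 1 incurs the cost
$c_t=c(s_t,a_t,b_t)$, and $s_{t+1}$ is drawn from $p(\cdot|s_t,a_t,b_t)$. Costs lie in the closed
Euclidean unit ball $\Ball\subset\R^K$. Put $X_t=c_1+\dots+c_t$ and $x_t=X_t/t$.

The target $D\subset2\Ball$ is nonempty, closed and convex, with support function
$\sigma(\lambda)=\max_{z\in D}\ip{\lambda}{z}$. For $\lambda\in\R^K$ and $h\in\R^{\cS}$ let
\begin{equation}\label{eq:T}
(T_\lambda h)(s)=\min_{\pi\in\mathcal P(\cA^1)}\max_{b\in\cA^2}\sum_a\pi(a)
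\Big[\ip{\lambda}{c(s,a,b)}+\sum_{s'}p(s'|s,a,b)h(s')\Big].
\end{equation}
This operator is monotone in $h$, commutes with the addition of constants, and is $1$-Lipschitz
in $\lambda$. Inequalities and minima in $\R^\cS$ are coordinatewise, and
$\mathrm{sp}(h)=\max h-\min h$.

\begin{definition}[Deficits]
The \emph{deficit} of $D$ over $n$ stages is
\[\rho_n=\inf\,\sup\,\E\dist(X_\theta,\theta D).\]
The infimum is over strategies of agent 1. The supremum is over initial states, strategies of
agent 2, and stopping times $\theta\in\{0,\dots,n\}$, where $\{\theta\geq t\}$ is determined by
the history up to $s_t$. The \emph{half-space deficit} over $m$ stages is
\[\beta_m=\max_{\lambda\in\Ball}\max_s U^\lambda_m(s),\qquad\text{where}\quad U^\lambda_0=0,
\quad U^\lambda_{k+1}=\max\{0,\,T_\lambda U^\lambda_k-\sigma(\lambda)\}.\]
\end{definition}

By backward induction, $U_m^\lambda$ is the value of the scalar game with cost
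$\E[\ip{\lambda}{X_\theta}-\theta\sigma(\lambda)]$ in which agent 2 also chooses
$\theta\leq m$. We say that the half-spaces containing $D$ have \emph{rate} $n^{-\alpha}$ if
$\beta_m=O(m^{1-\alpha})$. If $D$ is approachable from all states, uniformly over the strategies
of agent 2, then $\beta_m=o(m)$. Remark \ref{rem:alpha} will show that some $\alpha>0$ is then
available.

\begin{remark}
Suppose each scalar game has a state-independent value $v(\lambda)\leq\sigma(\lambda)$, and
$\|T_\lambda^k0-kv(\lambda)\|_\infty\leq B$ for all $k\leq m$ and $\lambda\in\Ball$. Induction
gives $U_k^\lambda\leq T_\lambda^k0-kv(\lambda)+B$, so $\beta_m\leq2B$. Thus one may take for
$\alpha$ any exponent, uniform in $\lambda$, at which the finite horizon values converge. In
particular $\alpha=1$ in the case of \emph{bounded bias}, that is, when the equations
$T_\lambda h=h+v(\lambda)$ have solutions of uniformly bounded span.
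\end{remark}

\begin{remark}
The condition $D\subset2\Ball$ loses nothing. If a closed convex set $D$ meets $\Ball$, then
$D\cap2\Ball$ has support function $\sigma'(\lambda)=\min_\mu[\sigma(\mu)+2|\lambda-\mu|]$. For
$\lambda\in\Ball$, a minimizer has $|\mu|\leq4$ and satisfies
$\ip{\lambda}{c}-\sigma'(\lambda)\leq\ip{\mu}{c}-\sigma(\mu)$ for all $c\in\Ball$. So passing to
$D\cap2\Ball$ multiplies $\beta_m$ by at most $4$.
\end{remark}

A set in $\R^k$ is semialgebraic of \emph{complexity} at most $d$ if $k\leq d$ and it is a
Boolean combination of at most $d$ polynomial inequalities of degree at most $d$. The complexity
of a map is that of its graph. The coefficients are unrestricted. By the Tarski--Seidenberg
theorem, first-order definitions of bounded length preserve bounded complexity. The use of this
fact in stochastic games goes back to \cite{BK}.

\section{Rates of Approachability of Convex Sets}\label{sec:main}

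The main result is the following theorem. Proposition \ref{prop:lower} below shows that its
exponent is optimal.

\begin{theorem}\label{thm:main}
(i) (Rate) There is a constant $C$, depending only on $K$, $|\cS|$, $|\cA^1|$ and $|\cA^2|$,
such that for all $m\geq1$ and $n\geq2$,
\begin{equation}\label{eq:main}
\beta_n\ \leq\ \rho_n\ \leq\ \frac{n\beta_m}{m}+C(\log n)^{7K}\sqrt{(1+\beta_m)\,n}.
\end{equation}
In particular, if $\beta_m=O(m^{1-\alpha})$ with $0<\alpha\leq1$, then
$\rho_n/n=O\big(n^{-\alpha/(1+\alpha)}(\log n)^{7K}\big)$.

(ii) (Strategy) The upper bound is attained as follows. At every stage $t$, compute a direction
$\lambda_t$ by \eqref{eq:direction} and a function $h_t$ by \eqref{eq:majorant}, and play a
mixed action attaining the minimum in $(T_{\lambda_t}h_t)(s_t)$.
\end{theorem}

We first express $\beta_m$ through the dynamic programming inequality. For $B\geq0$ define
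\begin{equation}\label{eq:gamma}
\gamma_B(\lambda)=\min_{h\in[0,B]^\cS}\max_s\,(T_\lambda h-h)(s).
\end{equation}
This is a $1$-Lipschitz function on $\R^K$.

\begin{proposition}\label{prop:super}
If $B\geq\beta_m$, then $\gamma_B\leq\sigma+\beta_m/m$ on $\Ball$.
\end{proposition}

\begin{proof}
Let $\eta=\beta_m/m$ and $h=\min_{0\leq k\leq m}[U_k^\lambda+(m-k)\eta]$. The term $k=0$ equals
$\beta_m$, so $0\leq h\leq\beta_m$. That term can be omitted from the minimum, since
$U_m^\lambda\leq\beta_m$. By monotonicity,
\[T_\lambda h-\sigma(\lambda)\leq\min_{0\leq k<m}[U_{k+1}^\lambda+(m-k)\eta]=h+\eta.\qedhere\]
\end{proof}

Next we bound the cost of following a changing direction. Fix $B,\eta\geq0$, put
\[\cH(\lambda)=\{h\in\R^\cS:\ \mathrm{sp}(h)\leq B,\ T_\lambda h\leq h+\sigma(\lambda)+\eta\},\]
and suppose that these sets are nonempty for $\lambda\in\Ball$. Each is closed, and is stable
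under the addition of constants and under minima. So for any directions $\lambda_t\in\Ball$ we
can define
\begin{equation}\label{eq:majorant}
h_0=0,\qquad h_t=\text{the least element of }\{h\in\cH(\lambda_t):h\geq h_{t-1}\}.
\end{equation}
Like the work function of a metrical task system \cite{BLS}, this sequence competes with the
best choice in hindsight, whose cost is
\[V_t=\inf\Big\{\sum_{i<t}\|k_{i+1}-k_i\|_\infty:\ k_i\in\cH(\lambda_i)\text{ for }
1\leq i\leq t\Big\}.\]

\begin{proposition}\label{prop:play}
Suppose that $\lambda_t$ is determined before stage $t$, and that agent 1 plays a minimizer in
$(T_{\lambda_t}h_t)(s_t)$. Then for every strategy of agent 2 and every stopping time
$\theta\leq n$,
\[\E\sum_{t\leq\theta}\big(\ip{\lambda_t}{c_t}-\sigma(\lambda_t)\big)\leq
n\eta+|\cS|\,(B+2\,\E V_\theta).\]
\end{proposition}

\begin{proof}
Given the history up to $s_t$, the expectation of
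$\ip{\lambda_t}{c_t}-\sigma(\lambda_t)+h_t(s_{t+1})-h_t(s_t)$ is at most $\eta$. Since $h_t$ is
nonnegative and nondecreasing in $t$,
\[\sum_{t\leq\theta}\big(h_t(s_t)-h_t(s_{t+1})\big)
=\sum_{t\leq\theta}(h_t-h_{t-1})(s_t)-h_\theta(s_{\theta+1})\leq\sum_sh_\theta(s).\]
It remains to show that $h_t\leq B+2V_t$. Take any $k_i\in\cH(\lambda_i)$, and add a common
constant so that $\min k_1=0$. Let $d_i=\sum_{l<i}\|k_{l+1}-k_l\|_\infty$. The functions
$k_i+d_i$ are nonnegative, nondecreasing in $i$, and belong to $\cH(\lambda_i)$. Induction on
\eqref{eq:majorant} gives $h_t\leq k_t+d_t\leq B+2d_t$.
\end{proof}

We will bound $V_t$ by counting crossings. Fix $\eps\in(0,1/2]$ and write $L=1+\log(1/\eps)$.
For a function $f:\R^K\to\R$, let $N_t(f)$ be one plus the greatest length of a subsequence of
$\lambda_1,\dots,\lambda_t$ along which $f$ is alternately $\geq\eps$ and $\leq-\eps$, starting
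with either sign. A \emph{test} is a pair $(f,w)$ of such a function and a weight $w>0$. We
write $\dc{g}\leq M$ if $g$ is the difference of two convex $M$-Lipschitz functions.

The next rule is a variant of follow-the-regularized-leader, used for approachability as in
\cite{ABH}. Its additional variables $u_j$ profit from oscillation in the manner of Doob's
upcrossing argument.

\begin{proposition}\label{prop:learner}
Let $Q,M\geq1$, and let $(f_j,w_j)$ be finitely many tests of total weight $W$. Suppose that
$|f_j-g_j|\leq\eps/2$ on $\Ball$, where $\dc{g_j}\leq M$. There is a rule choosing
$\lambda_t\in\Ball$ as a function of $v_1,\dots,v_{t-1}$ such that, for all vectors $v_i$ with
$|v_i|\leq3$ and all $t$,
\[\Big|\sum_{i\leq t}v_i\Big|+Q\sum_jw_jN_t(f_j)\leq\sum_{i\leq t}\ip{\lambda_i}{v_i}
+2\eps t+\frac{50\,Q(1+WM)}{\eps}.\]
\end{proposition}

\begin{proof}
If $g_j$ has no zero in $\Ball$, then $N_t(f_j)\leq2$, and we leave $j$ out of the construction.
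For the other indices $|g_j|\leq4M$ on $\Ball$. Let $\psi_j$ be the sum of the two convex parts
of $g_j$, shifted so that $\psi_j(0)=0$. Put $R=4Q/\eps$. For vectors $u$ with entries in
$[-1,1]$ define
\[\Psi_u(\lambda)=\tfrac12|\lambda|^2+\sum_jw_j\big(\psi_j(\lambda)+u_jg_j(\lambda)\big),\qquad
\Phi(Y,u)=\max_{\lambda\in\Ball}\big[\ip{\lambda}{Y}-R\Psi_u(\lambda)\big].\]
Each $\psi_j+u_jg_j$ is convex, so $\Psi_u$ is $1$-strongly convex. Also $|\Psi_u|\leq1+6WM$ on
$\Ball$. Let $Y_t=\sum_{i\leq t}v_i$ and $u_0=0$. The rule is
\begin{equation}\label{eq:direction}
\begin{aligned}
u_t&\in\arg\min_u\Big[\Phi(Y_{t-1},u)+Q\sum_jw_j|u_j-u_{t-1,j}|\Big],\\
\lambda_t&=\arg\max_{\lambda\in\Ball}\big[\ip{\lambda}{Y_{t-1}}-R\Psi_{u_t}(\lambda)\big].
\end{aligned}
\end{equation}
By strong convexity,
$\Phi(Y_t,u_t)\leq\Phi(Y_{t-1},u_t)+\ip{\lambda_t}{v_t}+|v_t|^2/(2R)$. Comparing $u_t$ with
$u_{t-1}$ in the minimization therefore gives
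\[\Phi(Y_t,u_t)+Q\sum_jw_j|u_{t,j}-u_{t-1,j}|\leq\Phi(Y_{t-1},u_{t-1})
+\ip{\lambda_t}{v_t}+2\eps.\]
Since $\Phi(Y,u)$ differs from $|Y|$ by at most $R(1+6WM)$, summation yields
\begin{equation}\label{eq:sum}
|Y_t|+Q\sum_jw_j\sum_{i\leq t}|u_{i,j}-u_{i-1,j}|\leq\sum_{i\leq t}\ip{\lambda_i}{v_i}
+2\eps t+2R(1+6WM).
\end{equation}

The maximizer $\lambda_i$ is unique, so by the envelope theorem the derivative of
$\Phi(Y_{i-1},\cdot)$ in $u_j$ at $u_i$ is $-Rw_jg_j(\lambda_i)$. If $f_j(\lambda_i)\geq\eps$,
this is at most $-2Qw_j$, while the penalty in \eqref{eq:direction} has slope at most $Qw_j$.
Minimality then forces $u_{i,j}=1$. Likewise $f_j(\lambda_i)\leq-\eps$ forces $u_{i,j}=-1$.
Hence $\sum_{i\leq t}|u_{i,j}-u_{i-1,j}|\geq N_t(f_j)-1$. Adding $2QW$ to both sides of
\eqref{eq:sum} completes the proof.
\end{proof}

The following two propositions supply the tests. They involve no game and are proved in the
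Appendix. Their constants depend only on $d$.

\begin{proposition}\label{prop:track}
Let $h:\R^K\to[0,1]^k$ be semialgebraic of complexity at most $d$, not necessarily continuous.
There are finitely many tests $(f_j,w_j)$ of total weight at most $CL^K$, with each $f_j$
$C$-Lipschitz and semialgebraic of complexity at most $C$, that have the following property. For
all $t$ and all $\lambda_1,\dots,\lambda_t\in\Ball$ there are $\mu_1,\dots,\mu_t\in\R^K$ with
\[|\mu_i-\lambda_i|\leq C_0\eps\qquad\text{and}\qquad
\sum_{i<t}|h(\mu_{i+1})-h(\mu_i)|\leq\sum_jw_jN_t(f_j).\]
\end{proposition}

\begin{proposition}\label{prop:dc}
Let $f:\R^K\to\R$ be $d$-Lipschitz and semialgebraic of complexity at most $d$. There is a
function $g$ with $|f-g|\leq\eps$ on $\Ball$ and $\dc{g}\leq CL^{6K}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The inequality $\beta_n\leq\rho_n$ holds because
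$\ip{\lambda}{X}-\theta\sigma(\lambda)\leq\dist(X,\theta D)$ for $\lambda\in\Ball$.

Let $B=1+\beta_m$. As $\rho_n\leq3n$, we may assume that $\eps:=\sqrt{B/n}\leq1/2$. Let
$h^\circ(\lambda)$ be the lexicographically least minimizer in \eqref{eq:gamma}. The map
$h^\circ/B$ is semialgebraic. Its complexity is bounded in terms of $K,|\cS|,|\cA^1|,|\cA^2|$,
because $B$, $c$ and $p$ enter only as coefficients. Apply Proposition \ref{prop:track} to this
map, and Proposition \ref{prop:dc}, with accuracy $\eps/2$, to the resulting tests. They satisfy
the hypotheses of Proposition \ref{prop:learner} with $WM\leq CL^{7K}$.

Take $\eta=\beta_m/m+2C_0\eps$ in the definition of $\cH$. If $\lambda\in\Ball$ and
$|\mu-\lambda|\leq C_0\eps$, then Proposition \ref{prop:super} gives
\[T_\lambda h^\circ(\mu)-h^\circ(\mu)\leq\gamma_B(\mu)+C_0\eps\leq\gamma_B(\lambda)+2C_0\eps
\leq\sigma(\lambda)+\eta.\]
Thus $h^\circ(\mu)\in\cH(\lambda)$, and Proposition \ref{prop:track} yields
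$V_t\leq B\sum_jw_jN_t(f_j)$.

Run the rule \eqref{eq:direction} with $Q=2|\cS|B$ and $v_t=c_t-z_t$, where $z_t\in D$ satisfies
$\ip{\lambda_t}{z_t}=\sigma(\lambda_t)$. By convexity $z_1+\dots+z_t\in tD$. So along every
play, and for all $t\leq n$,
\[\dist(X_t,tD)+2|\cS|V_t\leq\sum_{i\leq t}\big(\ip{\lambda_i}{c_i}-\sigma(\lambda_i)\big)
+2\eps n+CBL^{7K}/\eps.\]
Put $t=\theta$, take expectations and apply Proposition \ref{prop:play}. The terms
$2|\cS|\E V_\theta$ cancel, leaving
\begin{equation}\label{eq:final}
\E\dist(X_\theta,\theta D)\leq n\eta+2\eps n+CBL^{7K}/\eps.
\end{equation}
By the choice of $\eta$ and $\eps$, this proves \eqref{eq:main} and part (ii). For the last
claim of (i), take $m=\lceil n^{1/(1+\alpha)}\rceil$.
\end{proof}

We now prove the matching lower bound. It holds even at a fixed horizon known to agent 1.

\begin{proposition}[Lower Bound]\label{prop:lower}
For every rational $\alpha\in(0,1]$ there is a game with $K=2$, deterministic transitions and
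$D=\{0\}$ such that $\beta_m=O(m^{1-\alpha})$ and the following holds for some initial state and
some $\kappa>0$. For all large $n$, every strategy of agent 1 has a reply with
\[\E|x_n|\geq\kappa\, n^{-\alpha/(1+\alpha)}.\]
\end{proposition}

\begin{proof}
For $\alpha=1$ take matching pennies with costs $(\pm1,0)$. Here $\beta_m=0$, and uniform play by
agent 2 makes $X_t$ a simple random walk.

Otherwise write $\alpha=k/(k+q)$ with positive integers $k,q$. Both agents have the actions
$0,\dots,k$. There are two \emph{resting} states $s^+,s^-$ and two \emph{corridors} with states
$(\pm,j)$, $1\leq j\leq q$. We identify $(\pm,q+1)$ with $s^\pm$. Unless the following rules say
otherwise, the cost is zero and the state is unchanged.
\begin{itemize}
\item At $s^\pm$, the cost is $(0,\pm1)$ if $b=0$. The state moves to $(\mp,1)$ if $a\neq0$.
\item At $(\pm,j)$, if $a=b+1$, the state advances to $(\pm,j+1)$. If $a=b<k$, the state falls
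back to $(\pm,j-1)$ when $j\geq2$, and the cost is $(1,0)$ when $j=1$. If $a=b=k$, the cost is
$(1,0)$.
\end{itemize}
Write $X_t=(r_t,y_t)$. For a parameter $z\geq1$, let $H(s^\pm)=0$ and
$H(\pm,j)=z^j+\dots+z^q\leq qz^q$. At $(\pm,j)$, the expected increment of $r+H$ under the mixed
action $\pi$ and the reply $b$ is
\begin{equation}\label{eq:drift}
z^{j-1}(\pi_b-z\pi_{b+1})\quad\text{if }b<k,\qquad\qquad\pi_k\quad\text{if }b=k.
\end{equation}

Let $\lambda\in\Ball$. By symmetry, assume that its second coordinate is nonnegative. Let agent
1 leave $s^+$ at once, stay at $s^-$, and play $\pi_a$ proportional to $z^{-a}$ in the corridors.
Then \eqref{eq:drift} is at most $z^{-k}$, and at most two corridors are visited. For
$\theta\leq m$ we get
\[\E\ip{\lambda}{X_\theta}\leq1+\E r_\theta\leq1+2qz^q+mz^{-k}.\]
The choice $z=m^{1/(k+q)}$ shows that $\beta_m=O(m^{1-\alpha})$.

For the lower bound, start at $s^+$ and set
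\[z=n^{1/(q+2k)},\qquad R=z^{q+k},\qquad\zeta=z^{-k}/(k+1)^2.\]
Every $\pi$ has a reply for which \eqref{eq:drift} is at least $\zeta$. Otherwise $\pi_k<\zeta$
and $\pi_b<\zeta+z\pi_{b+1}$ for all $b<k$. This gives $\pi_b<(k+1)z^k\zeta$ for all $b$, and
hence $\sum_b\pi_b<1$.

Let $\theta$ be the first $t$ with $|y_t|\geq R$, or $n$ if that is smaller. Up to $\theta$,
agent 2 uses the above replies in the corridors and plays $b=0$ in the resting states.
Afterwards she plays $b=1$, so that $y_n=y_\theta$ and $r_n\geq r_\theta$. Let $J$ be the number
of entries into a corridor up to $\theta$, and $G$ the number of stages spent in corridors up to
$\theta$. Each entry raises $H$ by at least $z^q$, so
\[\E r_\theta\geq\E[z^qJ+\zeta G]-qz^q.\]
Up to $\theta$, a stay in a resting state lasts at most $2R+1\leq3R$ stages. On $\{\theta=n\}$
we thus have $n\leq G+3R(J+1)$. Since $3R\zeta\leq z^q$, it follows that
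$z^qJ+\zeta G\geq\zeta n-z^q$ on this event. On $\{\theta<n\}$ we have
$|y_\theta|\geq R\geq\zeta n$. Together these give
\[\sqrt2\,\E|X_n|\geq\E(r_\theta+|y_\theta|)\geq\zeta n-(q+1)z^q.\]
The last term is $o(\zeta n)$, and $z^{-k}=n^{-\alpha/(1+\alpha)}$.
\end{proof}

For $k=q=1$ this game has four states and two actions per agent. Its half-spaces have rate
$n^{-1/2}$, but the target cannot be approached faster than $n^{-1/3}$.

\begin{remark}\label{rem:alpha}
If $\beta_m=o(m)$, then $\beta_m=O(m^{1-\alpha})$ for some $\alpha>0$. Indeed, Proposition
\ref{prop:super} gives $\gamma_\infty:=\inf_B\gamma_B\leq\sigma$ on $\Ball$. The function
$e(B)=\max_\Ball(\gamma_B-\gamma_\infty)$ is semialgebraic and tends to $0$ by Dini's theorem,
so it decays at least like a power of $B$. Induction on the recursion for $U_k^\lambda$ gives
$\beta_m\leq B+m\,e(B)$ for every $B$, and the claim follows.
\end{remark}

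\section{Extensions}\label{sec:ext}

\subsection{Extension to an Unknown Horizon}

The same exponent holds for a single strategy at all times, and almost surely.

\begin{theorem}
If $\beta_m=O(m^{1-\alpha})$, then agent 1 has a strategy such that, uniformly over initial
states and strategies of agent 2,
\[\E\dist(x_n,D)=O\big(n^{-\alpha/(1+\alpha)}(\log n)^{7K}\big).\]
Moreover, $\dist(x_n,D)=O\big(n^{-\alpha/(1+\alpha)}(\log n)^{7K+2}\big)$ almost surely.
\end{theorem}

\begin{proof}
Restart the strategy of Theorem \ref{thm:main} on consecutive blocks of lengths $2^k$,
$k\geq1$. Its bound for block $k$ is $A_k=O(2^{k/(1+\alpha)}k^{7K})$. Since $D$ is convex,
$\dist(X_n,nD)$ is at most the sum of the corresponding distances for the blocks, the last one
being cut at $n$. This proves the first claim. Now stop block $k$ when its distance first
exceeds $k^2A_k$. By Markov's inequality, this happens with probability at most $k^{-2}$. The
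Borel--Cantelli lemma gives the second claim.
\end{proof}

\subsection{Stackelberg and Perfect Information Stochastic Games}

In a Stackelberg game, agent 2 sees $a_t$ before choosing $b_t$. In a perfect information game,
only one agent has a choice in each state. In both cases the appropriate operator is
\eqref{eq:T} with the minimum restricted to pure actions, and Propositions \ref{prop:super} and
\ref{prop:play} hold with the same proofs. We show that Blackwell's rate then holds exactly,
whatever the chain structure. We use two simple ways of following a sequence of directions,
which are needed again in the Appendix.

\begin{lemma}\label{lem:hyst}
Let $\lambda_1,\dots,\lambda_t\in\Ball$.

(a) Let $e_a$ be finitely many functions with $\min_ae_a=0$ on $\Ball$. There are indices $a_i$
with $e_{a_i}(\lambda_i)<2\eps$ that change at most $\sum_aN_t(e_a-\eps)$ times.

(b) For any function $f$ there are $y_i\in2\eps\mathbb Z$ with $|y_i-f(\lambda_i)|<2\eps$ that
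traverse each interval $[2l\eps,(2l+2)\eps]$ at most $N_t(f-(2l+1)\eps)$ times.
\end{lemma}

\begin{proof}
(a) Choose an index $a$ with $e_a(\lambda_i)=0$, keep it until $e_a\geq2\eps$, and repeat. Each
departure from $a$ completes a passage of $e_a-\eps$ from $-\eps$ to at least $\eps$.

(b) Move $y_i$ as little as the constraint allows. An upward traversal at time $i$ implies
$f(\lambda_i)\geq(2l+2)\eps$, and a downward one implies $f(\lambda_i)\leq2l\eps$. The two kinds
alternate.
\end{proof}

\begin{theorem}
In a Stackelberg or perfect information stochastic game, $\beta_m=o(m)$ implies
$\rho_n=O(\sqrt n)$. The constant may depend on the game.
\end{theorem}

\begin{proof}
For a pure stationary policy $\pi$ of agent 1, let $T^\pi_\lambda$ be the operator with $\pi$
fixed. The condition $T^\pi_\lambda h\leq h+\gamma$ is a finite system of linear inequalities in
$(\lambda,\gamma,h)$. Let $g_\pi(\lambda)$ be the least $\gamma$ for which it has a solution, and
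let $h_\pi(\lambda)$ be the least nonnegative solution for that $\gamma$. The function $g_\pi$ is
convex and $1$-Lipschitz. Each coordinate of $h_\pi(\lambda)$ is the value of a linear program
whose right side is linear in $(\lambda,g_\pi(\lambda))$, so $h_\pi$ is Lipschitz. A greedy
policy for the function in Proposition \ref{prop:super} has
$g_\pi(\lambda)\leq\sigma(\lambda)+\beta_m/m$. Hence $g:=\min_\pi g_\pi\leq\sigma$ on $\Ball$.

Apply Lemma \ref{lem:hyst}(a) to the functions $g_\pi-g$ to obtain policies $\pi_i$. Apply Lemma
\ref{lem:hyst}(b) to each coordinate to obtain points $\mu_i$ with
$|\mu_i-\lambda_i|\leq2\sqrt K\eps$. Then $h_{\pi_i}(\mu_i)\in\cH(\lambda_i)$ for suitable
$B=O(1)$ and $\eta=O(\eps)$. This sequence varies by $O(1)$ at each change of policy, and
otherwise by $O(\eps)$ for each interval traversed. Only $O(1/\eps)$ intervals can be traversed.
So $V_t\leq\sum_jw_jN_t(f_j)$ for a fixed list of tests with $W=O(1)$ and $\dc{f_j}=O(1)$.
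Combining Propositions \ref{prop:play} and \ref{prop:learner} as before, with $Q=2|\cS|$, gives
$\rho_n=O(\eps n+1/\eps)$. Take $\eps=n^{-1/2}$.
\end{proof}

\section{A Learning Algorithm with the Optimal Exponent}\label{sec:learn}

We return to simultaneous moves and suppose that $p$ is unknown. Agent 1 knows $c$, $D$, the
horizon $n\geq4$, and a number $B\geq\max\{1,\sup_m\beta_m\}$. We combine our strategy with the
optimistic estimates of Jaksch, Ortner and Auer \cite{JOA}. The estimate of the kernel is revised
only $O(\log n)$ times, while the direction is still revised at every stage.

\medskip\noindent\textbf{Learning Algorithm:} Repeat the following epoch until stage $n$.
\begin{enumerate}
\item For each triple $(s,a,b)$, let $\nu$ be the larger of $1$ and its number of visits so far.
Let $\hat p$ be the empirical distribution of the next state, chosen arbitrarily if there was no
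visit. Put $r(s,a,b)=C_1\sqrt{(\log n)/\nu}$, and let $P(s,a,b)$ be the set of distributions
within $\ell_1$ distance $r(s,a,b)$ of $\hat p$.
\item Define $\widetilde T_\lambda$ by replacing the expectation of $h$ in \eqref{eq:T} by its
minimum over $P(s,a,b)$.
\item Restart the strategy of Theorem \ref{thm:main} with $\widetilde T$ in place of $T$, the
given $B$, $\eps=n^{-1/2}$ and $\eta=2C_0\eps$. If some set $\cH(\lambda)$ is empty, play
arbitrarily instead.
\item End the epoch when some triple has been visited $\nu$ times within it.
\end{enumerate}

\begin{theorem}
For suitable $C_1$ and $C$, depending only on $K,|\cS|,|\cA^1|,|\cA^2|$, the algorithm
guarantees
\[\E\dist(x_n,D)\leq CB\,(\log n)^{7K+1}\,n^{-1/2}\]
from every initial state and against every strategy of agent 2.
\end{theorem}

\begin{proof}
\emph{Step 1: Estimation.} Call an epoch good if each of its sets $P(s,a,b)$ contains
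$p(\cdot|s,a,b)$. For large $C_1$, Hoeffding's inequality and a union bound over triples and
sample sizes show that all epochs are good with probability at least $1-1/n$. By the doubling
rule there are at most $C\log n$ epochs. The $l$th visit to a triple has $\nu\geq l/2$, so the
radii $r_t=r(s_t,a_t,b_t)$ satisfy $\sum_{t\leq n}r_t\leq C\sqrt{n\log n}$.

\emph{Step 2: One good epoch.} Condition on the history at its start. The operator
$\widetilde T$ is monotone, commutes with constants, is $1$-Lipschitz in $\lambda$, and is
semialgebraic of bounded complexity. Also $\widetilde T\leq T$, so its version of $\gamma_B$ is
at most $\sigma$ on $\Ball$, by Proposition \ref{prop:super} with $m\to\infty$. The proof of
\eqref{eq:final} therefore applies, with one change. As $\mathrm{sp}(h_t)\leq B$, the true
expectation of $h_t(s_{t+1})$ exceeds the optimistic one by at most $Br_t$. The end of the epoch
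is a stopping time. So the expected distance for the epoch is at most
$CB\sqrt n(\log n)^{7K}+B\,\E\sum r_t$, where the sum runs over its stages.

\emph{Step 3: Summation.} By convexity of $D$, the sum of the distances for the epochs bounds
$\dist(X_n,nD)$. Epochs that are not good contribute at most $3n\cdot(1/n)$ in expectation.
Steps 1 and 2 bound the rest.
\end{proof}

\section{Conclusion}\label{sec:concl}

In finite stochastic games, passing from half-spaces to a convex target changes the exponent of
approachability from $\alpha$ to $\alpha/(1+\alpha)$ in the worst case. The further loss in the
bound for strategies that wait can be avoided by steering at every stage.

We do not know whether the logarithmic factors are needed with simultaneous moves. Our constants
come from semialgebraic decompositions and are not explicit, and we make no claim that the
strategy can be computed efficiently. Finding the exact exponent of a given game, which may be
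better than the worst case, is a further question.

\section*{Appendix}

We prove Propositions \ref{prop:track} and \ref{prop:dc} by induction on the dimension. Here $C$
and $\kappa$ denote positive constants that depend only on the complexity bound $d$, and
``bounded'' complexity or degree has the same meaning. A \emph{wall} is a function
$\omega(\lambda)=y-\phi(x)$, where $\lambda=(x,y)\in\R^{K-1}\times\R$ in some orthonormal basis
and $\phi:\R^{K-1}\to\R$ is $C$-Lipschitz and semialgebraic of bounded complexity.

We use two published results. Both hold uniformly in semialgebraic families, which gives the
stated bounds when the coefficients are taken as parameters.
\begin{itemize}
\item[(F1)] A semialgebraic subset of $\R^K$ with empty interior and bounded complexity lies in
the union of the zero sets of at most $C$ walls. This follows from the decomposition into
L-regular cells \cite{Ku,KP}. Each cell of dimension less than $K$ lies in a Lipschitz graph,
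which McShane's formula extends over all of $\R^{K-1}$.
\item[(F2)] (Cellular Yomdin--Gromov lemma \cite{BN}.) Let $Z\subset(0,1)^l$ and
$H:Z\to(0,1)^k$ be semialgebraic of bounded complexity. Then $Z$ is the union of the images of at
most $C$ semialgebraic maps $\chi$ of bounded complexity with the following properties. The
domain of $\chi$ is a product of $l$ factors, each $(0,1)$ or $\{0\}$. The $i$th coordinate of
$\chi$ depends only on the first $i$ variables and is strictly increasing in the $i$th. Both
$\chi$ and $H\circ\chi$ are $C$-Lipschitz.
\end{itemize}

The first lemma follows a method from the theory of Lipschitz stratifications, where derivatives
are bounded in terms of the distance to Lipschitz graphs; see \cite{NV}.

\begin{lemma}\label{lem:walls}
Let $g:\R^K\to[-1,1]^k$, $K\geq1$, be semialgebraic of bounded complexity. There are at most $C$
walls $\omega_j$ such that $\delta=\min_j|\omega_j|$ is at most $1$ on $\Ball$ and has the
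following property. If $\delta(\lambda)>0$, the restriction of $g$ to the open ball of radius
$\kappa\delta(\lambda)$ about $\lambda$ is $C/\delta(\lambda)$-Lipschitz. It extends to a
holomorphic map, bounded by $C$, on the complex ball with the same center and radius.
\end{lemma}

\begin{proof}
It suffices to treat $k=1$. There is a nonzero squarefree polynomial $P(\lambda,z)$ of bounded
degree with $P(\lambda,g(\lambda))=0$. Choose distinct integers $z_1,z_2\in[2,C]$ for which
$P(\cdot,z_1)$ and $P(\cdot,z_2)$ are nonzero polynomials. Let $\Delta(\lambda)$ be the product
of these two polynomials, the leading coefficient and the discriminant of $P$ in $z$, and a
nonzero polynomial of bounded degree that vanishes at the discontinuities of $g$. Apply (F1) to
the real zeros of $\Delta$ and of its partial derivatives of all orders, omitting those that
vanish identically. Add a coordinate function as a further wall, so that $\delta\leq1$ on
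$\Ball$. Then no derivative of $\Delta$, including $\Delta$ itself, changes sign within distance
$\delta(\lambda)/C$ of $\lambda$.

We claim that $\Delta$ has no complex zero within distance $\kappa\delta(\lambda)$ of $\lambda$.
If no such $\kappa$ existed, rescaling would give a sequence of real polynomials of bounded
degree and norm one, with complex zeros tending to $0$, none of whose derivatives changes sign on
the open unit ball. A limit point is a nonzero polynomial with the same sign property, which
vanishes at $0$ to some order $\nu\geq1$. One of its derivatives of order $\nu-1$ vanishes at $0$
with nonzero gradient, and so changes sign. This proves the claim.

On this complex ball the roots of $P(\lambda,\cdot)$ are distinct holomorphic functions. By
continuity, $g$ agrees with one of them on the real ball. That root omits the values $z_1$ and
$z_2$, and has modulus at most $1$ at the center. Schottky's theorem, applied on complex lines
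through the center, bounds it on the ball of half the radius. Cauchy's estimate gives the
Lipschitz bound after halving the radius again.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $X\subset\R^{K-1}$ be bounded, and let $H:X\times[0,1]\to[0,1]^k$ be semialgebraic of bounded
complexity and $\Lambda$-Lipschitz in its last variable. There is a semialgebraic map
$G:\R^{K-1}\to[0,1]^{k'}$ of bounded complexity such that
\[|H(x,r)-H(x',r)|\leq C(1+\Lambda)\,|G(x)-G(x')|\qquad(x,x'\in X,\ r\in[0,1]).\]
\end{lemma}

\begin{proof}
After affine changes of scale, (F2) covers $X\times[0,1]$ by charts
$\chi(u,v)=(\xi(u),\tau(u,v))$, where $\xi$ is injective and $\tau$ and $H\circ\chi$ are
$C$-Lipschitz. For each chart, let $G(x)$ list $(1,\xi^{-1}(x))$ if $x$ is in the image of $\xi$,
and zeros otherwise.

If some image contains exactly one of $x,x'$, then $|G(x)-G(x')|\geq1$ and we are done.
Otherwise write $(x,r)=\chi(u,v)$ and $x'=\xi(u')$ in the same chart, and let $r'=\tau(u',v)$.
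Both $|H(x,r)-H(x',r')|$ and $|r-r'|$ are at most $C|u-u'|\leq C|G(x)-G(x')|$. The Lipschitz
condition in the last variable finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:track}]
For $K=0$ no tests are needed. Let $K\geq1$, and apply Lemma \ref{lem:walls} to $h$, with
$\kappa\leq1$. Let $A\geq1$ be a constant to be fixed below. Consider the intervals
$I=\pm[\tau,(1+\kappa/4)\tau]$, where $\tau=A\eps(1+\kappa/4)^l\leq1$ and $l=0,1,\dots$. The
ball $\Ball$ is covered by the sets
\[\Omega_j=\{\lambda\in\Ball:|\omega_j(\lambda)|\leq A\eps\},\qquad
\Omega_{j,I}=\{\lambda\in\Ball:|\omega_j(\lambda)|=\delta(\lambda),\ \omega_j(\lambda)\in I\}.\]
We call the nonempty ones \emph{regions}. There are at most $CL$ of them.

Lemma \ref{lem:hyst}(a), applied to the distances to the regions, assigns to each time $i$ a
region within $2\eps$ of $\lambda_i$. A change of region contributes at most $\sqrt k$ to the
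variation of $h(\mu_i)$, whatever the $\mu_i$. These contributions are bounded by the tests
$(\dist(\cdot,\Omega)-\eps,\sqrt k)$. It therefore suffices to do the following for each region:
define $\mu_i$ at the times assigned to it, and bound the variation over pairs $i,i+1$ of such
times by tests of total weight $CL^{K-1}$.

Use the coordinates of the wall $\omega_j=y-\phi(x)$, and let $x_1,\dots,x_t$ be the projections
of the whole sequence $\lambda_1,\dots,\lambda_t$. They lie in the unit ball of $\R^{K-1}$. Tests
on $\R^{K-1}$ become tests on $\R^K$ by composition with the projection.

For $\Omega_j$, apply the induction hypothesis to $x\mapsto h(x,\phi(x))$ and the sequence $x_i$.
It gives tests and points $\tilde x_i$. Take $\mu_i=(\tilde x_i,\phi(\tilde x_i))$, which is
within $C\eps$ of $\lambda_i$ at the relevant times.

For $\Omega_{j,I}$, assume by symmetry that $I$ is positive, and let
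$I'=[(1-\kappa/4)\tau,(1+\kappa/2)\tau]$. For a constant $C'$, let $X$ be the closed
$(C'+2)\eps$-neighborhood of the projection of $\Omega_{j,I}$. Put $H(x,r)=h(x,\phi(x)+r)$ on
$X\times I'$. Let $x\in X$, and choose $\lambda^*\in\Omega_{j,I}$ whose projection is within
$(C'+2)\eps$ of $x$. All the points $(x,\phi(x)+r)$ with $r\in I'$ are within
$C(C'+2)\eps+\kappa\tau/2$ of $\lambda^*$. If $A$ is large in terms of $C'$, this is less than
$\kappa\tau\leq\kappa\delta(\lambda^*)$. So $H$ is $C/\tau$-Lipschitz in $r$. After rescaling
$I'$, Lemma \ref{lem:embed} gives a map $G$ with
\begin{equation}\label{eq:local}
|H(x,r)-H(x',r')|\leq C|G(x)-G(x')|+C|r-r'|/\tau\qquad\text{on }X\times I'.
\end{equation}
The numbers $A$ and $C'$ enter only as coefficients, so the bound on the complexity of $G$ does
not depend on them. We can therefore first take for $C'$ the constant $C_0$ that the induction
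hypothesis gives for that complexity, and then choose $A$.

Apply the induction hypothesis to $G$ to obtain tests and points $\tilde x_i$. Apply Lemma
\ref{lem:hyst}(b) to $\omega_j$ to obtain numbers $r_i$. Set
$\mu_i=(\tilde x_i,\phi(\tilde x_i)+r_i)$, so that $|\mu_i-\lambda_i|\leq C\eps$. At the times
assigned to $\Omega_{j,I}$ we have $\tilde x_i\in X$, and also $r_i\in I'$ if $A$ is large. So
\eqref{eq:local} applies. The sum of its first terms is bounded by the tests for $G$, with
weights multiplied by $C$. The sum of its second terms is bounded by the tests
$(\omega_j-(2l+1)\eps,\ C\eps/\tau)$, one for each interval $[2l\eps,(2l+2)\eps]\subset I'$.
There are at most $\tau/\eps$ of these, so their total weight is at most $C$.
\end{proof}

The last proof uses a quantitative form of Hartman's composition theorem \cite{Ha}. If
$\dc{\Theta}\leq M$ on a convex set containing the range of $g=(g_1,\dots,g_l)$, and
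$\dc{g_i}\leq M_i$, then
\begin{equation}\label{eq:comp}
\dc{\Theta\circ g}\leq4M\sum_iM_i.
\end{equation}
To see this, let $\psi$ be the sum of the convex parts of all the $g_i$. Each convex part
$\Theta'$ of $\Theta$ is a supremum of affine functions of slope at most $M$. So
$\Theta'\circ g+M\psi$ is a supremum of convex functions, and it has the stated Lipschitz
constant. Subtracting the two functions of this form gives $\Theta\circ g$.

\begin{proof}[Proof of Proposition \ref{prop:dc}]
The case $K=0$ is trivial. Let $K\geq1$, and scale $f$ to be $1$-Lipschitz. Apply Lemma
\ref{lem:walls}, with $\kappa\leq1$, to $\nabla f$, set to zero where it does not exist. On each
ball of that lemma $f$ is continuously differentiable, since it is Lipschitz and its gradient
agrees almost everywhere with a continuous map.

Cover $[-2,2]$ by $[-\eps,\eps]$ and the consecutive intervals $\pm[\tau,(1+\kappa/25)\tau]$,
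where $\tau=\eps(1+\kappa/25)^l\leq2$. There are at most $CL$ intervals. Let $m=\lceil L\rceil$.
On each interval $I$ take the Chebyshev extreme points $r_{I,0}<\dots<r_{I,m}$, which include
the endpoints, and their Lagrange polynomials $\ell_{I,i}$. The discrete cosine formula gives
$|\ell_{I,i}|\leq2$ on $I$. Markov's inequality for polynomials then gives
$|\ell'_{I,i}|\leq4m^2/|I|$ and $|\ell''_{I,i}|\leq8m^4/|I|^2$.

Fix a wall $\omega_j=y-\phi(x)$, and put $F(x,r)=f(x,\phi(x)+r)$. Let $r_*$ be the leftmost
endpoint of all the intervals, and let $[r]_I$ be the point of $I$ nearest to $r$. Define
\begin{equation}\label{eq:interp}
G_j(\lambda)=F(x,r_*)+\sum_I\sum_{i=1}^m\big(F(x,r_{I,i})-F(x,r_{I,0})\big)\,
\ell_{I,i}\big([\omega_j(\lambda)]_I\big).
\end{equation}
If $r=\omega_j(\lambda)\in I$, the sum telescopes, and $G_j(\lambda)$ is the value at $r$ of the
polynomial that interpolates $F(x,\cdot)$ at the nodes of $I$. Its error is at most $2(m+1)|I|$.
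Outside the intervals the error is at most $|r|$. Hence
\[|G_j-f|\leq C_2m(|\omega_j|+\eps)\]
everywhere, for a constant $C_2$.

Now let $\lambda\in\Ball$ and $\eps<|r|\leq2\delta(\lambda)$. Then
$10|I|<\kappa\delta(\lambda)$, so $F(x,\cdot)-F(x,r)$ extends holomorphically, with a bound $C$,
to a neighborhood of the closed disc of radius $10|I|$ about $r$. Hermite's remainder formula
bounds the interpolation error by $C9^{-m}\leq C\eps$. Thus $|G_j-f|\leq Cm\eps$ at all points of
$\Ball$ where $|\omega_j|\leq2\delta$. At the other points,
$2(|\omega_j|-\delta)\geq|\omega_j|$. It follows that
\[G:=\min_j\big[G_j+2C_2m(|\omega_j|-\delta)\big]\]
satisfies $|G-f|\leq Cm\eps$ on $\Ball$. Indeed, every term of the minimum is at least
$f-Cm\eps$, and a term with $|\omega_j|=\delta$ is at most $f+Cm\eps$.

The function $G$ is built from linear functions and from the \emph{inputs} $\phi(x)$ and
$F(x,r_{I,i})$ of the various walls. Each input is a $C$-Lipschitz semialgebraic function of
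$K-1$ variables with bounded complexity. By induction, replace each by a function that is within
$\eps$ of it on the unit ball and has $\dc{\cdot}\leq CL^{6(K-1)}$. In doing so, truncate the
differences $F(x,r_{I,i})-F(x,r_{I,0})$ to $[-|I|,|I|]$, where their exact values already lie.

On the box $[-|I|,|I|]\times I$, the function $(z,r)\mapsto z\,\ell_{I,i}(r)$ has gradient at
most $Cm^2$ and Hessian at most $Cm^4/|I|$ in norm. Adding and subtracting a quadratic centered
in the box shows that it has $\dc{\cdot}\leq Cm^4$ there. There are at most $CL^2$ summands in
\eqref{eq:interp}. So the replacement changes $G$ by at most $CL^6\eps$ on $\Ball$. By
\eqref{eq:comp}, applied to these summands and to the truncations, absolute values and minima,
the new function $g$ has $\dc{g}\leq CL^6L^{6(K-1)}$.

We have obtained the accuracy $CL^6\eps$. Running the argument with a small constant multiple of
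$\eps^2$ in place of $\eps$ gives the accuracy $\eps$, and changes $L$ only by a constant factor.
\end{proof}

\end{document}
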